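# Lévy-Stable Statistics of Covariances in Sparse Linear Excitatory-Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariances between neurons vary widely from pair to pair. Linear-response theory relates their mean and variance to the statistics of connections, but these two numbers need not describe a typical pair. Here we determine the full limiting distribution of linear-response covariances in networks of $N$ neurons with finitely many populations, independent connections, and fixed mean indegree. The effective weights take both signs, have densities, and are bounded by a constant below one. The network is linearly stable and strongly coupled, meaning that the absolute values of its weights would make it unstable. We prove that typical covariances have size $(\log N/N)^{1/\alpha}$, far below their root mean square of order $N^{-1/2}$. After rescaling, they converge jointly to independent symmetric $\alpha$-stable variables multiplied by one random factor per neuron. The exponent $\alpha\in(1,2)$ is explicit, constrains the distance to instability, and is determined by the limiting law of a four-neuron statistic. For indegrees of order $N^\kappa$, with $0<\kappa<1$, noninteger $1/\kappa$, and correspondingly scaled weights, we find instead a Gaussian limit that carries only part of the variance.

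## I. Introduction

Parallel recordings show that covariances between cortical neurons are small on average and widely dispersed [1,2]. The dispersion carries information about the circuit, and has been used to estimate its distance to linear instability [2]. Layer, Helias, and Dahmen [3] developed a theory of this dispersion for heterogeneous networks. They approximate the connectivity by a Gaussian matrix and obtain the mean and variance of covariances from a replica calculation. In their description, sparseness acts only through the first two moments of a connection.

Related work describes the spectrum of the covariance matrix [4] and extends the linear-response formula to nonlinear and spiking networks with weights of order $N^{-1/2}$ [5–7]. To our knowledge, the distribution of the covariances themselves has not been determined for large networks in which each neuron keeps a fixed mean number of inputs.

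In this study we show that such networks belong to a different universality class. For a single population with mean indegree $K$ and effective weights $w$, define $\alpha$ by

$$K\,\mathbb E|w|^\alpha=1 .$$

Under the assumptions of Sec. II, which include $K\mathbb E w^2<1<K\mathbb E|w|$, we prove

$$\Big(\frac{N}{\log N}\Big)^{1/\alpha}C_{ij}\ \Longrightarrow\ \sigma\,(Z_iZ_j)^{1/\alpha}\zeta_{ij}.$$

The $\zeta_{ij}$ are independent symmetric $\alpha$-stable variables, and $Z_i$ depends on the inputs of neuron $i$. Bounded synapses thus generate a limit law of infinite variance. The variance formula of Ref. [3] survives with one correction, but a vanishing fraction of pairs accounts for it. The theorem holds for any finite number of populations and includes inhibition-dominated networks that obey Dale's law.

Section II defines the model. Section III derives the limit law and then treats moments, inference, and growing indegrees. Section IV relates the findings to earlier work. The technical proofs are in the Appendix.

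## II. Background: Linear-response covariances in sparse networks

*Network model.* Time-lag integrated covariances in linear-response theory are given by [3,8,9]

$$C=(1-W)^{-1}D\,(1-W)^{-\mathrm T},\tag{1}$$

with effective connectivity $W$ and diagonal noise strength $D$. All results below concern this matrix.

There are $p$ populations of sizes $N_a$, with $N_a/N\to n_a>0$. We write $a(i)$ for the population of neuron $i$ and set $D_{ii}=d_{a(i)}>0$. The entries of $W$, including the diagonal ones, are independent. For $i\in a$ and $j\in b$, the connection is *present* with probability $K_{ab}/N_b$, and $W_{ij}$ is then a copy of a random variable $w_{ab}$. Otherwise $W_{ij}=0$.

*Moment matrices.* Define the $p\times p$ matrices

$$M_{ab}=K_{ab}\,\mathbb E w_{ab},\qquad (S_s)_{ab}=K_{ab}\,\mathbb E|w_{ab}|^s .$$

Let $\rho(s)$ be the Perron eigenvalue of $S_s$. Then $r=\sqrt{\rho(2)}$ is the bulk spectral radius used in Ref. [3]. Except in Sec. III D, the parameters $K_{ab}>0$, $w_{ab}$, and $d_a$ do not depend on $N$, and we assume:

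**(H1) Weights.** Each $w_{ab}$ has a density, and $|w_{ab}|\le w_*<1$. The within-population weights $w_{aa}$ are not all almost surely of one common sign.

**(H2) Stability.** We have $r<1$, and all eigenvalues of $M$ have real part below one.

**(H3) Strong coupling.** We have $\rho(1)>1$.

The sign condition holds whenever there is an excitatory and an inhibitory population. Condition (H2) allows large negative eigenvalues of $M$, so the series $\sum_\ell W^\ell$ may diverge.

Since $\rho$ is continuous and strictly decreasing, there is a unique $\alpha\in(1,2)$ with

$$\rho(\alpha)=1.\tag{2}$$

Choose positive vectors with $S_\alpha h=h$, $g^{\mathrm T}S_\alpha=g^{\mathrm T}$, and $g^{\mathrm T}h=1$. Put

$$\mu=-\rho'(\alpha),\qquad \lambda_c=\frac{g_c^2}{2\alpha\mu^2n_c},\qquad \eta=\Big(\frac{\log N}{N}\Big)^{1/\alpha}.$$

*Input trees.* The upstream neighborhood of a neuron is approximated by a branching process. A vertex of type $a$ has $\mathrm{Poisson}(K_{ab})$ children of type $b$, attached with independent weights $w_{ab}$. Let $\gamma_u$ be the product of weights from the root to $u$, and $|u|$ the generation of $u$. For a root of type $a$, set

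$$A_a=\sum_u\gamma_u^2\,d_{a(u)},\qquad Z_a=\lim_{k\to\infty}\sum_{|u|=k}|\gamma_u|^\alpha h_{a(u)} .\tag{3}$$

Here $A_a$ is the autocovariance of the root, and $Z_a$ is the limit of Biggins' martingale [10]. Both converge in $L^2$, because $\rho(2)$, $\rho(4)$, and $\rho(2\alpha)$ are below one. In particular, $\mathbb EZ_a=h_a$.

The probabilities $\mathbb P(Z_a=0)<1$ solve the extinction equation of the branching process. Hence $Z_a>0$ almost surely on the event that the tree is infinite.

*Variance in the Gaussian theory.* Let $\bar A=\mathbb EA=(1-S_2)^{-1}d$. For small connection probabilities and distinct $i\in a$, $j\in b$, the result of Ref. [3] reads

$$N\operatorname{Var}C_{ij}\approx\sum_{\ell+\ell'\ge1}\big[S_2^{\ell}\operatorname{diag}(\bar A_c^2/n_c)\,(S_2^{\mathrm T})^{\ell'}\big]_{ab}.\tag{4}$$

## III. Distribution of covariances

We use two lengths,

$$L=\lceil(\log N)^2\rceil,\qquad k=\lceil(\log\log N)^2\rceil .$$

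The symbol $\mathcal L$ denotes a factor $(\log N)^{O(1)}$, and $\lesssim$ hides constants independent of $N$. "With high probability" (w.h.p.) means with probability tending to one. Note that $e^{O(k)}=N^{o(1)}$, and that $\mathcal L\vartheta^k\to0$ for every fixed $\vartheta\in(0,1)$.

### A. Law of cross-covariances

*Expansion in treks.* A *path* is a sequence $\pi=(u_0,\dots,u_\ell)$ of distinct neurons, possibly of length zero. Its edges are the ordered pairs $(u_{t-1},u_t)$, so it runs upstream. For a matrix $Y$, we write $Y(\pi)$ for the product of its entries along these edges.

A *trek* $\tau$ between $i$ and $j$ consists of two paths of length at most $L$, called its *arms*. They start at $i$ and $j$ and meet only in their common last vertex, the *top*. The total length of the trek is $|\tau|$.

A *stem* of $\tau$ is a path $\varsigma$ of length at most $L$ that starts at the top and otherwise avoids $\tau$. With $X=W-\mathbb EW$, define

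$$\hat A_\tau=\sum_{\varsigma}W(\varsigma)^2\,d_{a(\mathrm{end}\,\varsigma)},\qquad T_{ij}=\sum_{\tau}X(\tau)\,\hat A_\tau .\tag{5}$$

The variable $\hat A_\tau$ is independent of the weights on $\tau$. Appendix B proves the following replacement for the series in powers of $W$.

**Proposition 1.** For every $\epsilon>0$, w.h.p. all eigenvalues of $W$ have real part below one, and the Frobenius norm satisfies $\|C-T\|_F\le N^\epsilon$.

This event is invariant under permutations within populations. On it, a given off-diagonal entry of $C-T$ therefore has mean square $O(N^{2\epsilon-2})$. Since $\alpha>1$,

$$(C_{ij}-T_{ij})/\eta\to0\quad\text{in probability}\qquad(i\ne j).\tag{6}$$

*Removal of weak treks.* Fix $\delta>0$. Let $\phi$ be smooth and odd, with $|\phi(y)|\le|y|$, $\phi(y)=0$ for $|y|\le\delta$, and $\phi(y)=y$ for $|y|\ge2\delta$. Put

$$Q_{ij}=\eta\sum_\tau\phi\big(W(\tau)/\eta\big)\hat A_\tau .\tag{7}$$

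Only *active* treks, those with $|W(\tau)|>\delta\eta$, contribute. Appendix D shows that the weaker treks largely cancel and that the centering in Eq. (5) can be undone.

**Proposition 2.** For $i\neq j$ and $x>0$,

$$\limsup_{N\to\infty}\mathbb P\big(|T_{ij}-Q_{ij}|>x\eta\big)\lesssim \delta^{2-\alpha}/x^2,$$

with a constant independent of $\delta$ and $x$.

*Poisson limit.* Consider a set $R$ of recorded neurons whose size and populations are fixed. Given the input trees of these neurons, the active treks between them form an asymptotically Poisson process. Appendix E derives the following consequence.

**Proposition 3.** Let $Z_i$, $i\in R$, be independent copies of $Z_{a(i)}$. For real $\theta_{ij}$,

$$\mathbb E\exp\Big(\mathrm i\sum_{i<j}\theta_{ij}Q_{ij}/\eta\Big)\to\mathbb E\exp\Big(-\sum_{i<j}Z_iZ_j\Psi_\delta(\theta_{ij})\Big),$$

where

$$\Psi_\delta(\theta)=\sum_c\lambda_c\int_{\mathbb R}\mathbb E\big[1-\cos(\theta\phi(y)A_c)\big]\frac{dy}{|y|^{1+\alpha}} .$$

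*Stable limit.* Letting $\delta\to0$ gives the main result.

**Theorem 1.** Assume (H1)–(H3). The network is linearly stable w.h.p., and jointly for all $i<j$ in $R$,

$$\Big(\frac N{\log N}\Big)^{1/\alpha}C_{ij}\ \Longrightarrow\ \sigma\,(Z_iZ_j)^{1/\alpha}\zeta_{ij}.\tag{8}$$

All $Z_i$ and $\zeta_{ij}$ are independent, $\mathbb Ee^{\mathrm i\theta\zeta_{ij}}=e^{-|\theta|^\alpha}$, and

$$\sigma^\alpha=\frac{\pi}{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\sum_c\lambda_c\,\mathbb EA_c^\alpha .\tag{9}$$

The law is self-averaging. For any populations $a,b$, the empirical distribution of $C_{ij}/\eta$ over distinct $i\in a$, $j\in b$ converges weakly, in probability, to the corresponding marginal of Eq. (8).

*Proof.* We have $1-\cos(\theta\phi(y)A_c)\le\min(2,\theta^2y^2A_c^2)$ and

$$\int_{\mathbb R}(1-\cos y)\frac{dy}{|y|^{1+\alpha}}=\frac{\pi}{\Gamma(1+\alpha)\sin(\pi\alpha/2)} .$$

Dominated convergence gives $\Psi_\delta(\theta)\to\sigma^\alpha|\theta|^\alpha$. Equation (6) and Propositions 2 and 3 then yield Eq. (8).

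Taking four recorded neurons shows that disjoint pairs are asymptotically independent. The empirical average of any bounded continuous function therefore has vanishing variance. ∎

### B. Moments of covariances

The variance formula (4) belongs to a continuous family, derived in Appendix F.

**Theorem 2.** Assume (H1)–(H3) and $\alpha<s\le2$. Then, in probability,

$$\frac{N}{N_aN_b}\sum_{i\in a,\,j\in b}|C_{ij}|^s\to\Big[(1-S_s)^{-1}\operatorname{diag}\Big(\frac{\mathbb EA_c^s}{n_c}\Big)(1-S_s)^{-\mathrm T}\Big]_{ab}.\tag{10}$$

The terms $i=j$ contribute $\delta_{ab}\,\mathbb EA_a^s/n_a$ to the limit.

At $s=2$, the mean square of cross-covariances agrees with Eq. (4) once $\bar A_c^2$ is replaced by $\mathbb EA_c^2$. Their root mean square is thus of order $N^{-1/2}$. By Theorem 1, however, all but a vanishing fraction of pairs satisfy $|C_{ij}|\le\eta\log N$. These pairs contribute nothing to the limit (10).

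As $s$ decreases to $\alpha$, both inverse matrices in Eq. (10) diverge. The location of this double pole is the stable index. Its order reflects the freedom to place the top anywhere along a trek, which also produces the logarithm in $\eta$.

### C. Exponent and distance to instability

The neuron-specific factors in Eq. (8) cancel in a suitable ratio. Call a neuron *deep* if some neuron lies at upstream distance exactly $k$ from it.

**Corollary.** Assume (H1)–(H3). Conditional on four recorded neurons being deep,

$$\log\Big|\frac{C_{12}C_{34}}{C_{13}C_{24}}\Big|\ \Longrightarrow\ \log\Big|\frac{\zeta_{12}\zeta_{34}}{\zeta_{13}\zeta_{24}}\Big|.\tag{11}$$

The limit has variance $\frac{\pi^2}{3}(1+2/\alpha^2)$. Moreover, with $K=\rho(0)$,

$$K^{1/2-1/\alpha}\le r\le w_*^{\,1-\alpha/2}.\tag{12}$$

*Proof.* Appendix E establishes the limit conditionally on the first $k$ generations of the input trees. Equation (8) therefore holds jointly with the indicators of being deep, which converge to $1\{Z_i>0\}$. This gives Eq. (11). The variance follows from $\operatorname{Var}\log|\zeta|=\frac{\pi^2}{12}(1+2/\alpha^2)$ [11].

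The lower bound in Eq. (12) follows from convexity of $\log\rho$ [12], applied at $0$, $\alpha$, and $2$. The upper bound follows from $S_2\le w_*^{2-\alpha}S_\alpha$ entrywise. ∎

The limit law (11) determines $\alpha$ without knowledge of network size, noise strengths, or cell types. The ratio is also unchanged if each neuron's signal is multiplied by an unknown nonzero gain. For fixed $K$ and $w_*$, Eq. (12) shows that $r\to1$ exactly when $\alpha\to2$.

As an illustration, take $800$ excitatory and $200$ inhibitory inputs, with effective weights narrowly distributed around $w$ and $-6w$. Equation (2) gives $\alpha\approx1.61$ at $r=0.49$ and $\alpha\approx1.93$ at $r=0.9$.

### D. Growing indegree

If the indegree grows as a power of $N$, the same expansion gives a Gaussian limit (Appendix G).

**Theorem 3.** Let $0<\kappa<1$, with $1/\kappa$ not an integer. In place of (H1)–(H3), assume

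$$K_{ab}=N^\kappa\bar K_{ab},\qquad w_{ab}=N^{-\kappa/2}\bar w_{ab},$$

where $\bar K_{ab}>0$ and the bounded, nonzero variables $\bar w_{ab}$ are fixed. Suppose that $r<1$ and that the matrix $(\bar K_{ab}\mathbb E\bar w_{ab})$ is diagonalizable, with eigenvalues of nonpositive real part.

Then the network is stable w.h.p. For distinct $i\in a$, $j\in b$, the variable $\sqrt N\,C_{ij}$ converges in law to a centered Gaussian with variance

$$\sum_{\ell+\ell'>1/\kappa}\big[S_2^{\ell}\operatorname{diag}(\bar A_c^2/n_c)(S_2^{\mathrm T})^{\ell'}\big]_{ab}.\tag{13}$$

This is strictly less than the right side of Eq. (4). Treks shorter than $1/\kappa$ contribute to Eq. (4), but are absent between a typical pair.

## IV. Discussion

We have obtained the joint limiting distribution of covariances in a class of sparse excitatory-inhibitory networks. At fixed indegree, the first two moments of the connectivity determine neither the shape of this distribution nor its scaling with $N$. Both are governed by Eq. (2).

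The closest earlier results are the mean and variance formulas of Refs. [2,3], whose common structure suggested Eq. (10). Power laws arising from the competition between growing neighborhoods and decaying influence were described heuristically by Barzel and Barabási [13]. Lévy statistics have also been studied in networks whose synapses are heavy tailed by assumption [14].

Several ingredients of the proof come from other settings. The trek expansion is Wright's path rule for acyclic graphs [15]. Equation (2) and stable mixtures are familiar from the smoothing transform [16]. Poisson limits for the lightest paths between two vertices, with one martingale factor per endpoint, were found for first-passage percolation by Bhamidi, van der Hofstad, and Hooghiemstra [17]. Proposition 3 is an analog of their result for treks. Trace estimates for self-avoiding paths were used by Massoulié [18], and the centering operator in Appendix D is Hoeffding's [19]. Stability of sparse directed networks and the role of short cycles are treated in Refs. [20,21].

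The additional difficulty here is that a covariance involves all walks of a recurrent network, and their absolute weights are not summable. Propositions 1 and 2 reduce it to the strongest treks, with an error far below the root-mean-square covariance.

The results have limits. They concern Eq. (1), and we do not prove that this formula describes nonlinear spiking networks at fixed indegree. We obtain no rate of convergence. The stable regime requires treks of many steps, so it should not be expected in the network simulated in Ref. [3], which has $N=10^4$ and $K=10^3$. Weak coupling, exactly prescribed indegrees, correlated connections, and finite recording time are not covered.

## Appendix

### A. Sums over overlapping paths

For an edge $e=(u,v)$ with $u\in a$ and $v\in b$, put

$$s_e=\mathbb E|W_e|^\alpha=(S_\alpha)_{ab}/N_b,\qquad Y_e=|W_e|+\mathbb E|W_e| .$$

For large $N$ we have $|X_e|\le Y_e\le1$ and $\mathbb P(W_e\ne0)\lesssim s_e$. Fix $\vartheta\in(w_*^{2-\alpha},1)$, so that $\vartheta>r^2$. For each fixed $\beta\ge2$,

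$$\mathbb EY_e^\beta=(1+O(1/N))\,\mathbb E|W_e|^\beta\le\vartheta s_e .\tag{14}$$

A *configuration* is a $q$-tuple of paths of length at most $L$ whose union is connected when directions are ignored. A single self-connection is also allowed as a member. The *cycle number* $\chi$ is the number of distinct directed edges, minus the number of vertices, plus one.

**Lemma 1.** Fix $q$ and $\chi_0$, and prescribe $\nu\ge0$ distinct neurons as endpoints. Summing over configurations, with each edge of the union counted once,

$$\sum_{\chi\ge\chi_0}\ \prod_es_e\le\mathcal L\,N^{1-\nu-\chi_0}.$$

*Proof.* Call a vertex a *node* if it is an endpoint of a member or has degree at least three. The degrees minus two sum to $2\chi-2$, and all leaves are endpoints. Hence the number $n$ of nodes is at most $2\chi+4q$.

Every other vertex has one incoming and one outgoing edge. The union thus splits into $n-1+\chi$ directed chains between nodes, and each member is a union of chains.

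The *shape* of a configuration records the end nodes and length of each chain, the members containing it, and the starting node of each member. Since $n\le q(L+1)$, there are at most $\mathcal L^{\chi+1}$ shapes, with $\mathcal L$ independent of $\chi$.

Summing over the interior labels of a chain of length $\ell$ gives at most $(S_\alpha^\ell)_{ab}/N_b\lesssim1/N$. The free nodes give $N^{n-\nu}$. Cycle number $\chi$ therefore contributes at most $\mathcal L^{\chi+1}N^{1-\nu-\chi}$, and these bounds form a geometric series. ∎

Let $\hat A_\tau^{(m)}$ retain only stems of length at most $m$. Two stems of $\tau$ whose union is a tree share an initial segment and then separate. These three pieces give geometric series in $S_4$, $S_2$, and $S_2$. All other pairs contribute $\mathcal L/N$ by Lemma 1. Hence, uniformly in $\tau$,

$$\mathbb E\hat A_\tau^2\lesssim1,\qquad \mathbb E(\hat A_\tau-\hat A^{(m)}_\tau)^2\lesssim\vartheta^m+\mathcal L/N .\tag{15}$$

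### B. Expansion of the covariance matrix

We prove Proposition 1. Throughout, $\epsilon>0$ is arbitrarily small and may change by constant factors.

*An approximate inverse.* Let $(P_\ell)_{ij}$ be the sum of $X(\pi)$ over paths of length $\ell$ from $i$ to $j$. Prepending an edge from $i$ to a path gives either a path or a *lasso*. A lasso is a cycle through $i$, followed by a path from $i$ to $j$ that meets the cycle only at $i$. Thus

$$XP_{\ell-1}=P_\ell+B_\ell,$$

where $B_\ell$ sums $X$ over lassos with $\ell$ edges. With $P(z)=\sum_{\ell=0}^{L}z^\ell P_\ell$,

$$(1-zX)P(z)=1-B(z),\qquad B(z)=\sum_{\ell=1}^{L+1}z^\ell B_\ell+z^{L+1}P_{L+1}.\tag{16}$$

Let $J$ be the $N\times p$ matrix of normalized population indicators. No edge is repeated in a path or lasso. Distinct nontrivial paths have distinct edge sets, as do distinct lassos from the same vertex. The corresponding monomials in $X$ are orthogonal, so for $\ell\ge1$,

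$$\begin{aligned}\mathbb E\|P_\ell\|_F^2&\lesssim Nr^{2\ell},&\mathbb E\|J^{\mathrm T}P_\ell J\|_F^2&\lesssim r^{2\ell}/N,\\ \mathbb E\|B_\ell\|_F^2&\lesssim\ell r^{2\ell},&\mathbb E\|B_\ell J\|_F^2&\lesssim\ell r^{2\ell}/N.\end{aligned}\tag{17}$$

In $\mathbb E\operatorname{tr}(P_\ell P_\ell^{\mathrm T})^q$, a term vanishes unless every edge occurs at least twice. For fixed $q$ and all $\ell\le L$, Eq. (14) and Lemma 1 bound this expectation by $\mathcal LN$. Taking $q$ large gives $\sup_{|z|\le1}\|P(z)\|\le N^\epsilon$ w.h.p.

*Short cycles.* Define $B_\ell^W$ like $B_\ell$, with $W$ in place of $X$. For lassos $\omega,\omega'$ with the same endpoints and length, $\mathbb E[W(\omega)X(\omega')]=\delta_{\omega\omega'}\mathbb EX(\omega)^2$. For fixed $\ell$, therefore,

$$\mathbb E\|B^W_\ell-B_\ell\|_F^2=\sum_\omega\big[\mathbb EW(\omega)^2-\mathbb EX(\omega)^2\big]+\sum_{\omega\ne\omega'}\mathbb E\big[W(\omega)W(\omega')\big]=O(1/N).$$

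The second sum is small because two different lassos with the same endpoints together have more edges than vertices.

Fix $m$ and put $H(z)=\sum_{\ell\le m}z^\ell B_\ell^W$. W.h.p. no connected graph of present edges on at most $2m$ vertices has two cycles. The nonzero rows of $H$ belong to neurons on cycles of length at most $m$. The principal submatrix on these neurons is then diagonal, with entries of modulus at most $w_*$. Block inversion gives

$$\|(1-H(z))^{-1}\|\le\frac{2+\|H(z)\|}{1-w_*}\qquad(|z|\le1).$$

Uniformly in $|z|\le1$,

$$\|H\|\le\sum_\ell\|B_\ell\|_F+o_P(1),\qquad \|B-H\|\le\sum_{\ell>m}\|B_\ell\|_F+o_P(1).$$

By Eq. (17), the first sum has bounded mean, and the mean of the second tends to zero as $m\to\infty$. It follows that $\sup_{|z|\le1}\|(1-B(z))^{-1}\|=O_P(1)$.

By Eq. (16), w.h.p. the resolvent $G_X(z)=(1-zX)^{-1}$ exists on the unit disk, has norm at most $N^\epsilon$, and satisfies $G_X-P=G_XB$. Equation (17) then gives, uniformly on the disk,

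$$\|G_X-P\|_F\le N^\epsilon,\qquad\|J^{\mathrm T}G_XJ-1\|\le N^{\epsilon-1/2}.\tag{18}$$

*Mean connectivity.* We have $\mathbb EW=J\tilde MJ^{\mathrm T}$, where $\tilde M_{ab}=\sqrt{N_a/N_b}\,M_{ab}$ is similar to $M$. Hence

$$\det(1-zW)=\det(1-zX)\det\big(1-z\tilde MJ^{\mathrm T}G_X(z)J\big).$$

By (H2) and Eq. (18), w.h.p. this has no zero in $|z-\tfrac12|\le\tfrac12$. That disk contains the reciprocals of all numbers with real part at least one, which proves stability.

At $z=1$, the Woodbury identity reads

$$(1-W)^{-1}=G_X+G_XJ\big(1-\tilde MJ^{\mathrm T}G_XJ\big)^{-1}\tilde MJ^{\mathrm T}G_X .\tag{19}$$

The last term has rank at most $p$ and norm at most $N^\epsilon$. With $P=P(1)$, we obtain $\|C-PDP^{\mathrm T}\|_F\le N^\epsilon$ w.h.p.

*Reduction to treks.* The entry $(PDP^{\mathrm T})_{ij}$ sums over pairs of paths with a common endpoint. If their union is a tree, it consists of a trek and a doubly traversed stem. The difference $PDP^{\mathrm T}-T$ therefore has three parts.

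In the expected squared Frobenius norm of each part, a term vanishes unless every edge carries total power at least two. Equation (14) and Lemma 1 bound the remaining terms as follows.

1. Pairs whose union contains a cycle contribute at most $\mathcal L$.
2. Terms of $T$ in which an arm and the stem together exceed length $L$ contribute at most $\mathcal LN\vartheta^L$.
3. The last part replaces $X(\varsigma)^2$ by $W(\varsigma)^2$. We use $|X(\varsigma)^2-W(\varsigma)^2|\le Y(\varsigma)^2-W(\varsigma)^2$. Each term is then bounded by the expectation of a monomial in $Y$ minus that of the same monomial in $|W|$. By Eq. (14), this is $O(L/N)\prod_es_e$, and the total is at most $\mathcal L$.

Markov's inequality completes the proof. ∎

### C. Number of treks of a given weight

Let $U_{ac}$ be the expected counting measure of the weights $\gamma_u$ of type-$c$ vertices in a tree with root type $a$. Let $V^c_{ab}$ be the image of $U_{ac}\otimes U_{bc}$ under multiplication. Counting labels gives, for distinct $i\in a$, $j\in b$ and $f\ge0$ with $f(0)=0$,

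$$\sum_{\tau:\ \mathrm{top}\in c}\mathbb Ef(W(\tau))\le\frac1{N_c}\int f\,dV_{ab}^c .\tag{20}$$

**Lemma 2.** Write $V=V^c_{ab}$ and fix $\delta>0$.

(i) For $0<y\le1/2$, we have $\int_{|x|\le y}x^2\,dV\lesssim y^{2-\alpha}\log(1/y)$.

(ii) For $0<|\gamma|\le1$,

$$\frac1N\int_{|\gamma x|>\delta\eta}|\gamma x/\eta|\,dV\lesssim|\gamma|^\alpha .$$

If one arm is restricted to length at most $k_0$, the bound improves by a factor $(k_0+1)/\log N$.

(iii) Let $f$ be bounded, continuous, and zero near the origin. Uniformly for $e^{-2k^2}\le|\gamma|\le1$,

$$\frac1{N_c}\int f(\gamma x/\eta)\,dV=|\gamma|^\alpha\Big[h_ah_b\lambda_c\int_{\mathbb R}\frac{f(y)\,dy}{|y|^{1+\alpha}}+o(1)\Big].$$

*Proof.* Consider the Markov chain on pairs (population, sign) that moves from $(a,\pm)$ to $(b,\pm\operatorname{sgn}w)$ with probability

$$K_{ab}|w|^\alpha\frac{h_b}{h_a}\,\mathbb P(w_{ab}\in dw),$$

taking time $-\log|w|$. By (H1), it is irreducible and nonarithmetic. Its stationary law is $g_ch_c/2$, and its stationary mean step time is $\mu$.

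We use the Markov renewal theorem [22]. It states that, for such a finite chain, the expected number of visits to a state during $[t,t+x]$ tends, as $t\to\infty$, to $x$ times the stationary probability divided by the mean step time.

Let $\tilde U^\pm$ and $\tilde V^\pm$ be the images of $|x|^\alpha U$ and $|x|^\alpha V$, restricted to $\pm x>0$, under $x\mapsto-\log|x|$. The renewal theorem gives the vague limit

$$\tilde U_{ac}^\pm(t+\cdot)\to\frac{h_ag_c}{2\mu}\,\mathrm{Leb},$$

and the mass of unit intervals is uniformly bounded.

Each $\tilde V^\pm$ is a sum of two convolutions of such measures. Test one convolution against a compactly supported continuous function centered at $t$, with outer variable $t_1$. The inner integral is bounded, vanishes for $t_1>t+O(1)$, and converges as $t-t_1\to\infty$. The outer measure of $[0,t]$ grows linearly. Therefore

$$\tilde V^\pm([t,t+1])\lesssim1+t,\qquad \frac1t\tilde V^\pm(t+\cdot)\to\frac{h_ah_bg_c^2}{2\mu^2}\,\mathrm{Leb}.\tag{21}$$

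The first $k_0+1$ generations of $\tilde U^\pm$ have total mass $O(k_0+1)$. For a restricted arm, the bound $1+t$ may thus be replaced by $k_0+1$.

Summing over unit intervals gives (i) and (ii), because $1<\alpha<2$. For (iii), use Eq. (21) at $t=\log(|\gamma|/\eta)\sim\alpha^{-1}\log N$, together with $\eta^{-\alpha}=N/\log N$. The first bound in Eq. (21) controls large $|y|$. ∎

### D. Cancellation of weak treks

We prove Proposition 2. Let $\mathbb E_e$ average over $W_e$ alone, and put $\Pi_\tau=\prod_{e\in\tau}(1-\mathbb E_e)$. This is an orthogonal projection, and $\Pi_\tau W(\tau)=X(\tau)$.

With $F_1(x)=\eta\phi(x/\eta)$ and $F_0(x)=x-F_1(x)$, we have $T_{ij}-Q_{ij}=T^0-\Delta$, where

$$T^0=\sum_\tau\big[\Pi_\tau F_0(W(\tau))\big]\hat A_\tau,\qquad \Delta=\sum_\tau\big[(1-\Pi_\tau)F_1(W(\tau))\big]\hat A_\tau .$$

*Weak treks.* The variable $\Pi_\tau F_0(W(\tau))$ is centered in each edge of $\tau$ and bounded in modulus by $Y(\tau)$. Expand $\mathbb E(T^0)^2$ in treks and stems. A term vanishes if some edge lies in only one trek and in no stem.

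Two distinct treks between $i$ and $j$ create a cycle. Equations (14) and (15) and Lemma 1 therefore give

$$\mathbb E(T^0)^2\lesssim\sum_\tau\mathbb EF_0(W(\tau))^2+\mathcal LN^{-2}.\tag{22}$$

Since $|F_0(x)|\le|x|\,1\{|x|\le2\delta\eta\}$, Eq. (20) and Lemma 2(i) yield

$$\limsup_{N\to\infty}\ \eta^{-2}\,\mathbb E(T^0)^2\lesssim\delta^{2-\alpha}.\tag{23}$$

It remains to prove that $\Delta/\eta\to0$ in probability for fixed $\delta$.

*Decay of signed chains.* Write $x^{[t]}=\operatorname{sgn}(x)|x|^{\alpha+\mathrm it}$ and $(\Lambda_t)_{ab}=K_{ab}\mathbb Ew_{ab}^{[t]}$. For $t\ne0$, the existence of densities implies $|\Lambda_t|<S_\alpha$ entrywise. The spectral radius of $\Lambda_t$ is then below one.

Suppose that $\Lambda_0$ had spectral radius one. By the equality case of Wielandt's theorem [23], it would be diagonally similar to $e^{\mathrm i\theta}S_\alpha$. Comparing diagonal entries would force all $w_{aa}$ to have one common sign, contrary to (H1).

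Finally, $\Lambda_t\to0$ as $|t|\to\infty$ by the Riemann–Lebesgue lemma. The matrices $\Lambda_t$ thus lie in a compact set of matrices with spectral radius below one. After increasing $\vartheta<1$ if necessary,

$$\sup_t\|\Lambda_t^\ell\|\lesssim\vartheta^\ell .\tag{24}$$

*Undoing the centering.* The function $u\mapsto e^{-\alpha u}\phi(e^u)$ is a Schwartz function, since $\alpha>1$. Fourier inversion gives $\phi(y)=\int\hat\phi(t)\,y^{[t]}dt$, with $\hat\phi$ integrable. This representation makes the cutoff multiplicative along treks.

Put $W^t_e=W_e^{[t]}$ and $X_e^t=W_e^t-\mathbb EW_e^t$. The part of $\Delta$ with $|\tau|\ge k_0$ equals

$$\eta^{1-\alpha}\int\hat\phi(t)\,\eta^{-\mathrm it}\Delta_t\,dt,\qquad\Delta_t=\sum_{|\tau|\ge k_0}\big[W^t(\tau)-X^t(\tau)\big]\hat A_\tau .$$

We claim that, uniformly in $t$,

$$\mathbb E|\Delta_t|^2\le\mathcal LN^{-2}\big(\vartheta^{k_0}+N^{-1}\big).\tag{25}$$

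For equal treks, orthogonality of the projection gives

$$\mathbb E|W^t(\tau)-X^t(\tau)|^2=\mathbb E|W^t(\tau)|^2-\mathbb E|X^t(\tau)|^2\lesssim\frac LN\,\vartheta^{|\tau|}\prod_{e\in\tau}s_e .$$

By Eq. (15) and Lemma 1, these terms satisfy Eq. (25).

For distinct treks, expand both differences and both stem sums. Apart from two factors $d$, each expectation is a product of edge factors $\Theta_{ab}/N_b$. The matrix $\Theta$ depends only on which of the six paths contain the edge, so it is constant along each chain. There are two cases:

- If the edge lies in one trek and no stem, then $\Theta$ is $\Lambda_t$, its complex conjugate, or zero.
- Otherwise $|\Theta|\le\vartheta S_\alpha$ entrywise.

In both cases $|\Theta|\le S_\alpha$ and $\|\Theta^\ell\|\lesssim\vartheta^\ell$. By Lemma 1, configurations with $\chi\ge2$ contribute at most $\mathcal LN^{-3}$.

For $\chi=1$ there are at most $\mathcal L$ shapes, each with a bounded number of chains. Fix a shape and assign populations to its vertices. The number of injective labelings is

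$$\big(1+O(L^2/N)\big)\prod_{v\ne i,j}N_{a(v)} .$$

Bounding the error term in absolute value, as in Lemma 1, again gives $\mathcal LN^{-3}$. In the main term, we sum over populations with their signs retained. Each chain gives $(\Theta^\ell)_{ab}/N_b=O(\vartheta^\ell/N)$. There are at least $k_0$ edges, so the shape contributes $O(\vartheta^{k_0}N^{-2})$. This proves Eq. (25).

Take $k_0=k$. Since $\eta^{1-\alpha}/N=\eta/\log N$, treks with $|\tau|\ge k$ contribute $o(\eta)$ to $\Delta$ in $L^2$. The contribution of shorter treks has expected modulus at most a constant times

$$\sum_{|\tau|<k}\mathbb EY(\tau)\le e^{O(k)}/N=o(\eta).$$

Together with Eq. (23), this proves Proposition 2. ∎

### E. Poisson approximation for active treks

We prove Proposition 3. By Eqs. (15) and (20) and Lemma 2(ii), replacing $\hat A_\tau$ by $\hat A^{(m)}_\tau$ changes $Q_{ij}/\eta$ by $O(\vartheta^{m/2})+o(1)$ in $L^1$. We may therefore fix $m\ge1$ and let $m\to\infty$ at the end.

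*Conditioning on input trees.* Explore upstream from $R$ for $k$ steps, revealing entire rows of $W$. Let $\mathcal B$ be the set reached, $\partial$ the set at distance exactly $k$, and $\mathcal F$ the revealed information. Given $\mathcal F$, the rows of $\partial$ and of the complement of $\mathcal B$ are independent and keep their original laws.

We have $\mathbb E|\mathcal B|\le e^{O(k)}$. For each explored row, collisions and the binomial-to-Poisson approximation have error probability $O(|\mathcal B|/N)$. W.h.p., therefore, $|\mathcal B|\le N^{1/4}$ and the explored graph is a forest. It can be coupled w.h.p. to the first $k$ generations of independent input trees.

We work on this forest event. Let $\partial_i$ be the part of $\partial$ in the tree of $i$, and put $\Sigma=\sum_{u\in\partial}|\gamma_u|^\alpha$. Then $\Sigma=O_P(1)$.

*Candidates.* A *candidate* $\mathfrak c$ consists of:

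- a trek $\tau$ between recorded neurons $i<j$, whose arms are longer than $k$, follow the forest for $k$ steps, and then avoid $\mathcal B$;
- a labeled tree $\mathfrak t$ of depth at most $m$, rooted at the top and otherwise disjoint from $\tau$ and $\mathcal B$.

The candidate *occurs* if $\tau$ is active and the rows of the vertices of $\mathfrak t$ at depth below $m$ contain exactly the edges of $\mathfrak t$. On this event, set

$$\xi_{\mathfrak c}=\theta_{ij}\,\phi(W(\tau)/\eta)\,\hat A^{(m)}_\tau .$$

Otherwise set $\xi_{\mathfrak c}=0$.

W.h.p. every active trek belongs to exactly one occurring candidate. Indeed, by Lemma 2(ii), the expected number of active treks with an arm of length at most $k$ is $O(k/\log N)$.

In every other failure, the trek returns to $\mathcal B$, or the exploration from its top meets $\tau$, $\mathcal B$, or itself. Adding a bounded number of present paths or self-connections, of total length at most $k+2m$, then creates a cycle or attaches a third recorded neuron. We use

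$$1\{\tau\text{ active}\}\le(\delta\eta)^{-\alpha}|W(\tau)|^\alpha .\tag{26}$$

Lemma 1 bounds the probability of these failures by $e^{O(k)}\mathcal L\eta^{-\alpha}N^{-2}=o(1)$.

*Dependence.* The *late* vertices of a candidate are those of $\mathfrak t$ and those at position at least $k$ on either arm. Given $\mathcal F$, the variable $\xi_{\mathfrak c}$ depends only on their rows. Write $\mathfrak c\sim\mathfrak c'$ if two candidates share a late vertex. Each candidate is then conditionally independent of the family of its non-neighbors.

Define

$$\beta_1=\sum_{\mathfrak c\sim\mathfrak c'}\mathbb P(\mathfrak c\mid\mathcal F)\,\mathbb P(\mathfrak c'\mid\mathcal F),\qquad\beta_2=\sum_{\mathfrak c\sim\mathfrak c',\ \mathfrak c\ne\mathfrak c'}\mathbb P(\mathfrak c,\mathfrak c'\mid\mathcal F).$$

The Chen–Stein theorem [24, Theorem 2] states that locally dependent indicators of this kind are within total variation distance $O(\beta_1+\beta_2)$ of independent Poisson variables with the same means. We apply it after splitting each candidate according to a discretized value of $\xi_{\mathfrak c}$, which leaves $\beta_1$ and $\beta_2$ unchanged. Refining the discretization gives

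$$\Big|\mathbb E\big[e^{\mathrm i\sum_{\mathfrak c}\xi_{\mathfrak c}}\mid\mathcal F\big]-\exp\sum_{\mathfrak c}\mathbb E\big[e^{\mathrm i\xi_{\mathfrak c}}-1\mid\mathcal F\big]\Big|\lesssim\beta_1+\beta_2 .\tag{27}$$

To bound $\beta_1$, consider the total conditional probability of candidates containing a given late vertex $v$. For $v\in\partial$, it is $O(|\gamma_v|^\alpha\Sigma)$ by Lemma 2(ii). For $v\notin\mathcal B$, it is $O(L\Sigma^2/N)$, because unexplored neurons of one population are exchangeable and $\mathfrak t$ has bounded mean size. Summing the squares over $v$ gives

$$\beta_1\lesssim w_*^{\alpha k}\Sigma^3+L^2\Sigma^4/N=o_P(1).$$

For $\beta_2$, we average over $\mathcal F$ on the forest event. Two distinct occurring candidates have distinct treks. If they are neighbors, their late parts become connected after adding at most two present paths of length at most $m$. Apply Eq. (26) to both treks and distinguish two cases.

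1. The treks share a vertex of $\partial$. They then share $k$ edges, which gives a factor $\vartheta^k$. Their union contains a cycle or a third recorded neuron. Lemma 1 bounds the total by $\mathcal L\eta^{-2\alpha}N^{-2}\vartheta^k=o(1)$.
2. They use four distinct vertices of $\partial$. The early parts have as many edges as unrecorded vertices. The connected late part has at least three more edges than vertices outside $\mathcal B$. Hence $\nu+\chi-1\ge3$, and the total is at most $\mathcal L\eta^{-2\alpha}N^{-3}=o(1)$.

The right side of Eq. (27) thus tends to zero in probability.

*The exponent.* Fix $u\in\partial_i$ and $v\in\partial_j$. The continuations of the trek from $u$ and $v$ are counted by $V^c_{a(u)a(v)}/N_c$, with three corrections:

- Distinctness of labels and avoidance of $\mathcal B$ change the count by a uniform factor $1-o(1)$.
- Continuations with an arm of length zero are excluded. By Lemma 2(ii), their active mass is $O(|\gamma_u\gamma_v|^\alpha/\log N)$.
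- Continuations with an arm longer than $L-k$ are excluded. They are never active, since $w_*^{L-k}<\delta\eta$.

The tree at the top uses different rows from the trek. Its law is within $o(1)$ in total variation of an input tree of depth $m$.

Let $A_c^{(m)}$ be the corresponding truncation of $A_c$, and put

$$f^c_{ij}(y)=\mathbb E\exp\big(\mathrm i\theta_{ij}\phi(y)A_c^{(m)}\big)-1 .$$

The exponent in Eq. (27) is

$$\sum_{i<j}\ \sum_{u\in\partial_i,\,v\in\partial_j}\ \sum_c\frac1{N_c}\int f_{ij}^c(\gamma_u\gamma_vx/\eta)\,V^c_{a(u)a(v)}(dx)+o_P(1).$$

Vertices with $|\gamma_u|<e^{-k^2}$ contribute $O(\Sigma|\partial|e^{-\alpha k^2})=o_P(1)$. Lemma 2(iii) applies to the rest. By Eq. (3), the exponent converges in probability, under the coupling, to

$$\sum_{i<j}Z_iZ_j\sum_c\lambda_c\int_{\mathbb R} f_{ij}^c(y)\frac{dy}{|y|^{1+\alpha}} .$$

The imaginary part vanishes because $\phi$ is odd. Bounded convergence, followed by $m\to\infty$, proves Proposition 3. ∎

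### F. Moments

We prove Theorem 2, with $\delta=1$. Let $\|\cdot\|_s$ denote the entrywise norm. Proposition 1 and Hölder's inequality give, w.h.p.,

$$\|C-T\|_s\le N^{2/s-1+\epsilon}=o(N^{1/s}).$$

For $i\ne j$, Eqs. (23) and (25) with $k_0=0$ give $\mathbb E|T_{ij}-Q_{ij}|^2\le\mathcal L\eta^2$. Also $T_{ii}=Q_{ii}$ for large $N$. Since $s>\alpha$, we have $\mathcal L\eta^s=o(1/N)$, and hence $\|C-Q\|_s=o_P(N^{1/s})$.

Write $Q_{ij}=\sum_\tau x_\tau$, and let $\varrho=\sum_\tau|x_\tau|-\max_\tau|x_\tau|$. Both $|Q_{ij}|$ and $(\sum_\tau|x_\tau|^s)^{1/s}$ lie within $\varrho$ of $\max_\tau|x_\tau|$. Using $|F_1(x)|\le\eta^{1-\alpha}|x|^\alpha$ and Lemma 1,

$$\mathbb E\varrho^2\le\sum_{\tau\ne\tau'}\mathbb E|x_\tau x_{\tau'}|\le\mathcal L\eta^{2-2\alpha}N^{-2}\le\mathcal L\eta^2 .$$

By Minkowski's inequality, it suffices to find the limit of

$$\frac N{N_aN_b}\sum_{i\in a,\,j\in b}\ \sum_\tau|F_1(W(\tau))|^s\hat A_\tau^s .$$

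Truncate arms and stems at length $m$. Because $\rho(s)<1$, Eqs. (15) and (20) show that the expected error vanishes as $N\to\infty$ and then $m\to\infty$. For fixed $m$, replacing $F_1(x)$ by $x$ costs $o(1)$ in expectation.

What remains is an average over $i$ of a function of a neighborhood of fixed radius. This function has bounded second moment, and the neighborhoods of two distinct neurons converge to independent trees. The average therefore converges in probability to its limiting mean,

$$\sum_{\ell,\ell'\le m}\ \sum_c(S_s^\ell)_{ac}(S_s^{\ell'})_{bc}\,\mathbb E(A_c^{(m)})^s/n_c .$$

Letting $m\to\infty$ gives Eq. (10). The entries $i=j$ correspond to $\ell=\ell'=0$. ∎

### G. Gaussian limit for growing indegree

We prove Theorem 3. The matrix $S_2$ is independent of $N$. Appendix A holds with $s_e=\mathbb EW_e^2/r^2$ and $\vartheta\in(r^2,1)$. The relative error in Eq. (14) becomes $O(N^{\kappa-1})$.

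*Expansion in treks.* Appendix B needs three changes.

First, $\|B_\ell\|\to0$ in probability for each fixed $\ell$. Indeed, $\mathbb E\operatorname{tr}(B_\ell B_\ell^{\mathrm T})^2$ sums over connected unions of four lassos in which every edge occurs at least twice. Unions with two cycles contribute $O(1/N)$. In the others, all four lassos share their cycle, whose edges have $\mathbb EX_e^4=O(N^{-1-\kappa})$. These contribute $O(N^{-\kappa})$. Together with Eq. (17), this gives $\sup_{|z|\le1}\|B(z)\|\to0$ in probability, and Eq. (18) follows.

Second, diagonalizability gives $\|(\lambda-\tilde M)^{-1}\|\lesssim1$ for $\operatorname{Re}\lambda\ge1$. Thus $(\lambda-\tilde M)^{-1}\tilde M$ is $O(N^{\kappa/2})$ there, and $O(1)$ at $\lambda=1$. Since $\kappa<1$, Eq. (18) implies stability. It also implies that $(1-\tilde MJ^{\mathrm T}G_XJ)^{-1}\tilde M$ in Eq. (19) is bounded.

Third, the factor $L/N$ in the replacement of stems becomes $LN^{\kappa-1}$. We obtain $\|C-T\|_F^2\le N^{\kappa+\epsilon}$ w.h.p., so $\sqrt N(C_{ij}-T_{ij})\to0$ in probability.

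*Reduction to finitely many lengths.* The argument for Eq. (22) applies to any set of treks. Treks longer than $m$ therefore contribute $O(\vartheta^m)+o(1)$ to $N\,\mathbb ET_{ij}^2$.

Treks of length $\ell<1/\kappa$ contribute $O(N^{\kappa\ell/2-1})=o(N^{-1/2})$ in $L^1$.

Moreover, $\mathbb E\hat A_\tau\to\bar A_{a(\mathrm{top})}$ and $\operatorname{Var}\hat A_\tau\lesssim N^{-\kappa}+\mathcal L/N$, because only stems sharing an edge are correlated. The argument for Eq. (22) lets us replace $\hat A_\tau$ by this limit. It remains to treat

$$\sqrt N\sum_{1/\kappa<|\tau|\le m}X(\tau)\,\bar A_{a(\mathrm{top})}.$$

*Moments.* Consider $q$ treks whose edges have multiplicities $m_e\ge2$. Their shape contributes $O(N^x)$ to the $q$th moment, where

$$x=\frac q2-(\chi+1)-\frac\kappa2\sum_e(m_e-2).$$

Select treks one at a time, each adding a new edge, until the union is covered. Every selection after the first raises the cycle number, so at most $\chi+1$ treks are selected. Repeat this procedure on the unselected treks and their union.

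Together, the $q'\le2(\chi+1)$ selected treks cover every edge at least twice. Each remaining trek adds more than $1/\kappa$ to $\sum_e(m_e-2)$. Hence $x\le0$, and equality requires $q=2(\chi+1)$ and all $m_e=2$.

In the equality case, $i$ and $j$ both have degree $q/2$, so

$$2(\chi+1)=q+\sum_{v\ne i,j}(\deg v-2).$$

All other vertices must then have degree two. The treks form identical pairs that are disjoint except at $i$ and $j$. These terms give the Gaussian moments, with the variance (13) restricted to $\ell+\ell'\le m$. Letting $m\to\infty$ completes the proof. ∎

## References

[1] A. S. Ecker et al., Science **327**, 584 (2010).

[2] D. Dahmen, S. Grün, M. Diesmann, and M. Helias, Proc. Natl. Acad. Sci. USA **116**, 13051 (2019).

[3] M. Layer, M. Helias, and D. Dahmen, *Effect of synaptic heterogeneity on neuronal coordination*, arXiv:2308.00421.

[4] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

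[5] X. Shen and Y. Hu, arXiv:2508.05288.

[6] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.

[7] A. J. Wakhloo and S. Mizera, *Connectivity from activity in spiking neural networks*, arXiv:2611.21592.

[8] V. Pernice, B. Staude, S. Cardanobile, and S. Rotter, PLoS Comput. Biol. **7**, e1002059 (2011).

[9] J. Trousdale, Y. Hu, E. Shea-Brown, and K. Josić, PLoS Comput. Biol. **8**, e1002408 (2012).

[10] J. D. Biggins, J. Appl. Probab. **14**, 25 (1977).

[11] V. M. Zolotarev, *One-Dimensional Stable Distributions* (AMS, 1986).

[12] J. F. C. Kingman, Q. J. Math. **12**, 283 (1961).

[13] B. Barzel and A.-L. Barabási, Nat. Phys. **9**, 673 (2013).

[14] Ł. Kuśmierz, S. Ogawa, and T. Toyoizumi, Phys. Rev. Lett. **125**, 028101 (2020).

[15] S. Wright, Ann. Math. Stat. **5**, 161 (1934); S. Sullivant, K. Talaska, and J. Draisma, Ann. Stat. **38**, 1665 (2010).

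[16] R. Durrett and T. M. Liggett, Z. Wahrsch. Verw. Gebiete **64**, 275 (1983).

[17] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, *Universality for first passage percolation on sparse random graphs*, arXiv:1210.6839.

[18] L. Massoulié, *Community detection thresholds and the weak Ramanujan property*, Proc. STOC (2014).

[19] W. Hoeffding, Ann. Math. Stat. **19**, 293 (1948).

[20] I. Neri and F. L. Metz, *Linear stability analysis for large dynamical systems on directed random graphs*, arXiv:1908.07092.

[21] S. Coste, *Sparse matrices: convergence of the characteristic polynomial seen from infinity*, arXiv:2106.00593.

[22] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, 2003), Sec. VII.4.

[23] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013), Sec. 8.4.

[24] R. Arratia, L. Goldstein, and L. Gordon, Ann. Probab. **17**, 9 (1989).
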